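# The Optimal Dimension-Free Monte Carlo Rate for Isotropic Convolution and Memory Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo integration converges at the rate $N^{-1/2}$ in every dimension. We show that this property does not pass from integrals to integral equations, and we determine what replaces it. We consider linear equations on $\mathbb R^d$ with solution $u=m(-\Delta)f$, where the symbol $m$ is continuous, nonconstant, and approaches finite limits at $0$ and $\infty$ at power rates. An algorithm may use $N$ adaptive random samples of $f$ for each value of $u$, and its error is measured in $L^2$, in the worst case over $L^2$ data. We prove that the optimal dimension-free convergence exponent is exactly $\theta/\pi$. Here $\theta\le\pi/2$ is the supremal half-angle of a sector on which $m$ is bounded and holomorphic.

For a positive definite Fredholm equation with Gaussian kernel and coupling $\kappa>1$, the exponent is $\pi^{-1}\arctan(\pi/\log\kappa)$. For the heat equation with power-law memory of order $1<\beta<2$, it is $1-\beta/2$. Neither Sobolev smoothness nor a prefactor $e^{o(d)}$ improves these two exponents, whereas $O(\log^2(1/\varepsilon))$ exact integrals against separable functions give accuracy $\varepsilon$. At the endpoint $\beta=2$, for data with frequencies in $[-1,1]^d$, relative error $1/2$ at time one costs $e^{\Theta(\sqrt d)}$ samples but only $O(\sqrt d)$ exact integrals.

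## 1 Introduction

Learning-based solvers for high-dimensional integral equations rely on sampling, because the error of a sample mean does not depend on the dimension. The LoRPS paper (Anonymous) questions this reliance. It shows that sampling inside a squared residual biases the loss, and it replaces the samples by exact integrals of separable polynomials. Its benchmarks include a convolution equation and a heat equation with memory, and on both it outperforms three sampling strategies.

That evidence concerns particular estimators. It leaves open whether a better estimator would close the gap, or whether exact integration provides something that no sampling method can.

We answer this question for isotropic, translation-invariant equations on $\mathbb R^d$. Their solution operators have the form $m(-\Delta)$, so one function $m$ describes the equation in all dimensions. The cost of sampling turns out to be governed by the behavior of $m$ at *complex* frequencies. For example, let $G$ be the heat kernel at time one and consider

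$$u+e^{\pi}\,G*u=f .$$

This equation is positive definite, with condition number below $25$ in every dimension. Its symbol $1/(1+e^{\pi-\lambda})$ has poles at $\pi\pm i\pi$, at angle $\pi/4$ from the real axis. As a result, the best dimension-free rate of any sampling algorithm is $N^{-1/4+o(1)}$.

We prove three things.

1. For nonconstant symbols with power-rate limits at $0$ and $\infty$, the optimal dimension-free exponent is the angle of holomorphy divided by $\pi$, capped at $1/2$ (Theorem 2).
2. For every bounded continuous symbol, an algebraic sampling rate *forces* a holomorphic extension to a sector. This holds for adaptive nonlinear algorithms, Sobolev data of any fixed order, and constants subexponential in $d$ (Theorem 3).
3. We compute the exponents for convolution, memory and higher-order diffusion equations (Theorem 5). For the constant memory kernel used in the LoRPS paper, we obtain an exponential separation between samples and exact integrals on band-limited data (Theorem 6).

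## 2 Related Work

**Monte Carlo Methods for Integral Equations** go back to the Ulam–von Neumann scheme (Forsythe & Leibler, 1950), which samples a convergent Neumann series. Heinrich & Mathé (1993) and Heinrich (1998) determined the randomized complexity of Fredholm equations over smoothness classes. Their dimension is fixed and enters the constants. We ask which rates hold uniformly in the dimension.

**Probabilistic Representations** underlie many proofs that high-dimensional equations are tractable, including those for neural networks (Grohs et al., 2023). They also give Monte Carlo methods for time-nonlocal diffusions (Biočić et al., 2026). Our memory equations interpolate between heat and wave propagation (Schneider & Wyss, 1989; Fujita, 1990), and their fundamental solutions change sign in high dimension. For waves, Dalang et al. (2008) and Muñoz & Valenzuela (2024) treat $d\le3$, and the latter raise the question of the cost for large $d$.

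**Radial Functions in High Dimension.** Schoenberg (1938) proved that continuous radial functions that are positive definite in every dimension are mixtures of Gaussians. Theorem 3 can be read as a quantitative relative without positivity. Holomorphy is also known to be necessary for certain uniform $L^p$ multiplier bounds (Hebisch et al., 2004). Our proof passes through approximation of radial functions by plane waves. The closest results there are by Eldan & Shamir (2016) and Safran et al. (2019), who rule out shallow networks of width polynomial in $d$ and $1/\varepsilon$ for certain radial targets. They do not characterize the targets with algebraic rates or determine exponents.

**Techniques.** We borrow the use of Gaussian priors against adaptive algorithms (Wasilkowski, 1986), Bernstein's dyadic proof of inverse theorems, and Mellin inversion of the Laplace transform (McWhirter & Pike, 1978). Rank bounds for moment matrices go back to Sylvester. Related matrix inequalities were used for quadrature lower bounds by Vybíral (2020) and Hinrichs et al. (2021). Proposition 4 follows the established exponential-sum approach to separated representations (Braess & Hackbusch, 2005; Dahmen et al., 2016). To our knowledge, Theorems 2, 3, 5 and 6 are new.

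## 3 Problem Formulation

Let $m:[0,\infty)\to\mathbb C$ be bounded and continuous. Given $f$ on $\mathbb R^d$, we seek

$$u=m(-\Delta)f,\qquad \hat u(\xi)=m(|\xi|^2)\hat f(\xi).$$

An *$N$-sample algorithm* $A$ receives a point $x$ and a random seed. It evaluates $f$ at up to $N$ adaptively chosen points and returns a number $Af(x)$. Its steps are arbitrary measurable maps, and it knows $m$ and $d$. This includes training any model, with any loss, on $N$ values of $f$. It also allows fresh samples for each $x$.

For $r\ge0$, let $\|f\|_{H^r}=\|(1-\Delta)^{r/2}f\|_2$ and define

$$e_N^r(m,d)=\inf_A\ \sup_f\ \frac{\big(\mathbb E\|Af-m(-\Delta)f\|_2^2\big)^{1/2}}{\|f\|_{H^r}},\qquad e_N(m)=\sup_d e^0_N(m,d).$$

The supremum is over nonzero continuous $f\in H^r$. We allow complex data. Treating real and imaginary parts separately changes $N$ by at most a factor of two.

Let $\Sigma_\theta=\{\lambda\ne0:|\arg\lambda|<\theta\}$. The *angle* of the symbol is

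$$\theta(m)=\sup\{\theta\in(0,\pi/2]: m\text{ has a bounded holomorphic extension to }\Sigma_\theta\},$$

with $\theta(m)=0$ if no such $\theta$ exists. We say that $m$ has *regular ends* if there are $c,C>0$ and $m(\infty)\in\mathbb C$ such that

$$|m(\lambda)-m(0)|\le C\lambda^c,\qquad |m(\lambda)-m(\infty)|\le C\lambda^{-c}\qquad(\lambda>0).$$

Throughout, constants denoted $c$ or $C$ never depend on $d$ or $N$.

## 4 Dimension-Free Sampling

### 4.1 Method

Let $\nu$ be a finite complex measure on $[0,\infty)$, with total variation $\|\nu\|$ and phase $\varsigma=d\nu/d|\nu|$. Draw independent times $S_j\sim|\nu|/\|\nu\|$ and standard Gaussian vectors $Z_j$, and return

$$Af(x)=\frac{\|\nu\|}{N}\sum_{j=1}^N\varsigma(S_j)\,f\big(x+\sqrt{2S_j}\,Z_j\big).$$

The mean of this estimator is $m_\nu(-\Delta)f$, where $m_\nu(\lambda)=\int e^{-s\lambda}d\nu(s)$. Translations preserve the $L^2$ norm, so independence and Plancherel's theorem give

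$$e_N(m)\le\|m-m_\nu\|_\infty+\|\nu\|N^{-1/2}.\tag{1}$$

The angle controls the tradeoff between the two terms.

**Proposition 1.** *Let $m$ have regular ends and let $0<\theta<\theta(m)$. There is $C$ such that for every $T\ge1$ some measure $\nu$ satisfies*

$$\|m-m_\nu\|_\infty\le Ce^{-\theta T},\qquad\|\nu\|\le CT^2e^{(\pi/2-\theta)T}.$$

The measure is constructed in Appendix A.1. Taking $T=\max\{1,(\log N)/\pi\}$ in (1) gives

$$e_N(m)\le C_aN^{-a}\qquad\text{for every }0<a<\theta(m)/\pi.\tag{2}$$

### 4.2 Optimal Convergence Rates

Our main result is that no algorithm has a better exponent.

**Theorem 2.** *If $m$ is nonconstant and has regular ends, then*

$$\limsup_{N\to\infty}\frac{\log e_N(m)}{\log N}=-\frac{\theta(m)}{\pi}.$$

The main ingredient is an inverse theorem that needs no assumption on the ends.

**Theorem 3.** *Let $m$ be bounded and continuous, $r\ge0$ and $0<a\le1/2$. Suppose that*

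$$e_N^r(m,d)\le K(d)\,N^{-a}\quad\text{for all }N,d,\qquad K(d)=e^{o(d)}.$$

*Then $m$ extends holomorphically to $\Sigma_{\pi a}$. For every $\theta<\pi a$, the extension satisfies $|m(\lambda)|\le C_\theta(1+|\lambda|)^{r/2}$ on $\Sigma_\theta$.*

Both theorems are proved in Appendix A.3.

#### 4.2.1 Comments and Implications

For symbols with regular ends and $L^2$ data, the following statements are equivalent:

- Accuracy $\varepsilon$ is attainable with a number of samples polynomial in $d$ and $1/\varepsilon$.
- It is attainable with a number polynomial in $1/\varepsilon$ alone.
- The symbol is bounded and holomorphic in some sector.

When they hold, a signed mixture of Brownian motions approaches the optimal exponent. Adaptivity, correlated designs and nonlinear processing cannot improve it.

Analysis in a fixed dimension hides this effect. For the example in the introduction, Wiener's lemma shows that the solution operator is convolution with a finite measure. Sampling that measure gives error $K(d)N^{-1/2}$ in each dimension. Theorem 3 shows that no algorithm achieves such a bound with subexponential $K$.

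### 4.3 Solving Equations with Exact Integrals

The number $e^{s\Delta}f(x)$ is one integral of $f$ against a separable function, or a point value when $s=0$. If such integrals are exact, their weights no longer cause variance.

**Proposition 4.** *Let $m$ have regular ends and $\theta(m)>0$. For $0<\varepsilon\le1/2$ there are $n\le C\log^2(1/\varepsilon)$ numbers $c_j\in\mathbb C$ and $s_j\ge0$ such that, in every dimension,*

$$\Big\|m(-\Delta)f-\sum_{j=1}^nc_je^{s_j\Delta}f\Big\|_2\le\varepsilon\|f\|_2\qquad(f\in L^2).$$

The proof is in Appendix A.1. Each $e^{s\Delta}$ maps products of univariate functions to such products. If $f$ is a sum of $R$ products, the approximation is therefore a sum of $nR$ products, obtained from one-dimensional integrals.

## 5 Model Equations

We apply the theory to three families. The first is the convolution equation

$$u+\kappa\,k_\alpha*u=f,\qquad \kappa>0,\quad 0<\alpha\le2.$$

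Here $k_\alpha$ is the density with characteristic function $e^{-|\xi|^\alpha}$. It is Gaussian for $\alpha=2$ and describes Lévy flights for $\alpha<2$.

The second is the heat equation with memory,

$$\partial_tu(t)=\int_0^t\frac{(t-s)^{\beta-2}}{\Gamma(\beta-1)}\,\Delta u(s)\,ds,\qquad u(0)=f,\qquad1<\beta\le2.\tag{3}$$

Its symbol is the Mittag-Leffler function $E_\beta(-t^\beta\lambda)$. The third is $\partial_tu=-(-\Delta)^pu$ with $u(0)=f$. In the table we take $t=1$.

| Equation | Symbol $m(\lambda)$ | Exponent $a_*$ |
|---|---|---|
| Convolution | $\big(1+\kappa e^{-\lambda^{\alpha/2}}\big)^{-1}$ | $\min\big\{\tfrac12,\ \tfrac{2}{\alpha\pi}\arg(\log\kappa+i\pi)\big\}$ |
| Memory, $1<\beta<2$ | $E_\beta(-\lambda)$ | $1-\beta/2$ |
| Higher-order diffusion, $p>1$ | $e^{-\lambda^p}$ | $1/(2p)$ |

For these equations the limit in Theorem 2 exists. Moreover, the slower rates appear as soon as the dimension outgrows $\log N$.

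**Theorem 5.** *For each symbol in the table, $e_N(m)=N^{-a_*+o(1)}$. If $a_*<1/2$, then for every fixed $r\ge0$ and every sequence with $d_N/\log N\to\infty$,*

$$e_N^r(m,d_N)=N^{-a_*+o(1)}.$$

The proof is in Appendix B.1. For the Gaussian kernel, $a_*$ drops below $1/2$ exactly when $\kappa>1$. The convergence radius of the Neumann series is thus a threshold for all sampling algorithms.

The memory kernel in the LoRPS paper is constant, which is the case $\beta=2$. Equation (3) then becomes the wave equation, with symbol $\cos(t\sqrt\lambda)$. This symbol grows faster than any power on every nonreal ray, so Theorem 3 excludes every algebraic rate with a subexponential prefactor.

We can quantify the cost even for very smooth data. Let $\mathcal B_d$ be the space of $f\in L^2(\mathbb R^d)$ with Fourier support in $[-1,1]^d$. Every partial derivative of such an $f$, of any order, has norm at most $\|f\|_2$. Let $N(d,t,\varepsilon)$ be the least number of samples giving root-mean-square error at most $\varepsilon\|f\|_2$ for all $f\in\mathcal B_d$.

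**Theorem 6.** *There is an absolute constant $C$ with the following property. For $\beta=2$, $C/\sqrt d\le t\le\sqrt d$ and $0<\varepsilon\le1/2$,*

$$2^{t\sqrt d/5}\le N(d,t,\varepsilon)\le\big(e^{t\sqrt d}/\varepsilon\big)^C.$$

*On the same class, $C(t\sqrt d+\log(1/\varepsilon))$ exact values $e^{s\Delta}f(x)$ per point suffice.*

The proof is in Appendix B.2.

## 6 Limitations

The results concern linear isotropic equations on the whole space. They do not directly cover boundary value problems on a fixed cube, such as the LoRPS benchmarks themselves.

The lower bounds are worst-case bounds for data accessed through point values. They do not apply to data promised to have low rank. Conversely, exact integrals are cheap to compute only when the data have suitable structure.

Finally, we determine exponents rather than constants. For a general symbol, Theorem 2 identifies only an upper limit.

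## 7 Conclusion

For isotropic equations with regular ends, one angle determines the best dimension-free sampling exponent. Well-conditioned convolution equations can already lose the rate $N^{-1/2}$. Under power-law memory, the exponent decreases linearly to zero between the heat and wave equations. On these problems, the advantage of exact integration holds against every sampling algorithm.

## References

Anonymous. LoRPS: Solving high dimensional integral equations with low-rank polynomials sum. Manuscript under review.

I. Biočić, D. E. Cedeño-Girón, A. Mijatović, and B. Toaldo. Monte Carlo approximations of time-nonlocal diffusions in bounded domains. arXiv:2609.20128, 2026.

D. Braess and W. Hackbusch. Approximation of $1/x$ by exponential sums in $[1,\infty)$. *IMA J. Numer. Anal.*, 25, 2005.

W. Dahmen, R. DeVore, L. Grasedyck, and E. Süli. Tensor-sparsity of solutions to high-dimensional elliptic partial differential equations. *Found. Comput. Math.*, 16, 2016.

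R. Dalang, C. Mueller, and R. Tribe. A Feynman–Kac-type formula for the deterministic and stochastic wave equations and other P.D.E.'s. *Trans. Amer. Math. Soc.*, 360, 2008.

R. Eldan and O. Shamir. The power of depth for feedforward neural networks. *COLT*, 2016.

G. Forsythe and R. Leibler. Matrix inversion by a Monte Carlo method. *Math. Tables Aids Comput.*, 4, 1950.

Y. Fujita. Integrodifferential equation which interpolates the heat equation and the wave equation. *Osaka J. Math.*, 27, 1990.

R. Gorenflo, A. Kilbas, F. Mainardi, and S. Rogosin. *Mittag-Leffler Functions, Related Topics and Applications*. Springer, 2014.

P. Grohs, F. Hornung, A. Jentzen, and P. von Wurstemberger. A proof that artificial neural networks overcome the curse of dimensionality in the numerical approximation of Black–Scholes partial differential equations. *Mem. Amer. Math. Soc.*, 284, 2023.

W. Hebisch, G. Mauceri, and S. Meda. Holomorphy of spectral multipliers of the Ornstein–Uhlenbeck operator. *J. Funct. Anal.*, 210, 2004.

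S. Heinrich. Monte Carlo complexity of global solution of integral equations. *J. Complexity*, 14, 1998.

S. Heinrich and P. Mathé. The Monte Carlo complexity of Fredholm integral equations. *Math. Comp.*, 60:257–278, 1993.

A. Hinrichs, D. Krieg, E. Novak, and J. Vybíral. Lower bounds for the error of quadrature formulas for Hilbert spaces. *J. Complexity*, 65, 2021.

J. McWhirter and E. Pike. On the numerical inversion of the Laplace transform and similar Fredholm integral equations of the first kind. *J. Phys. A*, 11, 1978.

C. Muñoz and N. Valenzuela. Bounds on the approximation error for deep neural networks applied to dispersive models: Nonlinear waves. arXiv:2405.13566, 2024.

I. Safran, R. Eldan, and O. Shamir. Depth separations in neural networks: What is actually being separated? *COLT*, 2019.

W. Schneider and W. Wyss. Fractional diffusion and wave equations. *J. Math. Phys.*, 30, 1989.

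I. J. Schoenberg. Metric spaces and completely monotone functions. *Ann. of Math.*, 39, 1938.

J. Vybíral. A variant of Schur's product theorem and its applications. *Adv. Math.*, 368, 2020.

G. Wasilkowski. Information of varying cardinality. *J. Complexity*, 2, 1986.

## A Proofs of the General Results

We work in logarithmic frequency and write $h(v)=m(e^v)$, so that sectors become horizontal strips. When $m$ has regular ends, we also put

$$h_0(v)=h(v)-m(\infty)-\big(m(0)-m(\infty)\big)\exp(-e^v).$$

Then $h_0$ decays exponentially on $\mathbb R$, and $h-h_0$ is bounded and holomorphic on $|\operatorname{Im}v|\le\pi/2$. For functions of $v$ we use $\hat g(\tau)=\int g(v)e^{-i\tau v}dv$. On $\mathbb R^d$ the Fourier transform is unitary.

### A.1 Upper bounds

**Proof of Proposition 1.** The function $h_0$ is bounded and holomorphic on a strip wider than $|\operatorname{Im}v|\le\theta$. Apply the two-constants theorem on rectangles of width two above and below the real axis. It gives $|h_0(v+iy)|\le Ce^{-2c|v|}$ for $|y|\le\theta$, with some $0<c\le1/2$. A contour shift then yields

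$$|\hat h_0(\tau)|\le Ce^{-\theta|\operatorname{Re}\tau|}\qquad(|\operatorname{Im}\tau|\le c).$$

Introduce the entire cutoff

$$\chi_T(\tau)=(2\pi)^{-1/2}\int_{-T}^Te^{-(\tau-\sigma)^2/2}d\sigma .$$

It satisfies $|\chi_T(\tau+i\eta)|\le e^{\eta^2/2}\chi_T(\tau)$ for real $\tau,\eta$. Define $h_T$ and $g$ by

$$\hat h_T=\chi_T\hat h_0,\qquad \hat g(\tau)=\frac{-i\tau\,\chi_T(\tau)\hat h_0(\tau)}{\Gamma(1-i\tau)}.$$

Then

$$\|h_0-h_T\|_\infty\le C\int(1-\chi_T(\tau))e^{-\theta|\tau|}d\tau\le Ce^{-\theta T}.$$

Stirling's formula gives $|1/\Gamma(1-i\tau)|\le Ce^{\pi|\operatorname{Re}\tau|/2}$ for $|\operatorname{Im}\tau|\le c$. Moving the inversion integral for $g$ to $\operatorname{Im}\tau=\pm c$, we obtain

$$|g(w)|\le CT^2e^{(\pi/2-\theta)T}e^{-c|w|}.\tag{4}$$

The transform of $e^v\exp(-e^v)$ is $\Gamma(1-i\tau)$. Hence the two sides of

$$h_T(v)=\int\exp(-e^{v-w})\,g(w)\,dw\tag{5}$$

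have the same derivative. Both vanish at $+\infty$, so (5) holds. Take $\nu$ to be $m(\infty)\delta_0+(m(0)-m(\infty))\delta_1$ plus the image of $g(w)\,dw$ under $w\mapsto e^{-w}$. Both claimed bounds follow. □

**Proof of Proposition 4.** Take $T=C\log(1/\varepsilon)$ so that $\|m-m_\nu\|_\infty\le\varepsilon/3$. By (4), restricting (5) to $|w|\le C'T$ costs at most another $\varepsilon/3$.

For every $\lambda\ge0$, the function $w\mapsto\exp(-\lambda e^{-w})$ is holomorphic and bounded by one on $|\operatorname{Im}w|<\pi/2$. Chebyshev interpolation on a unit interval therefore converges geometrically, uniformly in $\lambda$. Use $O(T)$ nodes on each of the $O(T)$ unit intervals, and integrate the interpolants against $g$. This gives $O(T^2)$ exponentials in $\lambda$, with further error at most $\varepsilon/3$. Plancherel's theorem finishes the proof. □

### A.2 From algorithms to holomorphic functions

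Let $\mathcal E_N$ be the set of sums

$$F(\xi)=\sum_{j=1}^Nc_je^{i\xi\cdot x_j},\qquad c_j\in\mathbb C,\quad x_j\in\mathbb R^d.$$

There is no restriction on the size of the coefficients. Write $\mathbf m(\xi)=m(|\xi|^2)$.

**Lemma 7.** *Let $\mu$ be a probability measure on $\mathbb R^d$ with a finite moment of order $\max\{2,2r\}$. Then*

$$\inf_{F\in\mathcal E_N}\|\mathbf m-F\|_{L^2(\mu)}\le e_N^r(m,d)\Big(\int(1+|\xi|^2)^rd\mu\Big)^{1/2}.$$

*If $\mu$ has compact support in $(-1,1)^d$, the same bound holds with the data in the definition of $e_N^r$ restricted to $\mathcal B_d$.*

*Proof.* Denote the left side by $D$. Let $W$ be circular complex Gaussian white noise with control measure $\mu$, and set

$$X(x)=\int e^{i\xi\cdot x}dW(\xi),\qquad U(x)=\int\mathbf m(\xi)e^{i\xi\cdot x}dW(\xi).$$

Both fields have continuous versions, by the second moment assumption and Kolmogorov's criterion.

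Choose a Schwartz function $\psi$ with $\|\psi\|_2=1$ and $\hat\psi$ supported in $|\eta|\le\delta$. Put $f=\psi X$. As $\delta\to0$, dominated convergence gives

$$\mathbb E\|f\|_{H^r}^2=\iint(1+|\xi+\eta|^2)^r|\hat\psi(\eta)|^2d\eta\,d\mu(\xi)\to\int(1+|\xi|^2)^rd\mu,$$

$$\mathbb E\|m(-\Delta)f-\psi U\|_2^2=\iint|\mathbf m(\xi+\eta)-\mathbf m(\xi)|^2|\hat\psi(\eta)|^2d\eta\,d\mu(\xi)\to0.$$

Fix $x$ and the seed of an algorithm $A$. Its output is a function of $N$ adaptively chosen values $X(x_1),\dots,X(x_N)$. Each location is determined by the earlier values. By successive Gaussian conditioning, the conditional variance of $U(x)$ is therefore the same as if the realized locations had been fixed in advance.

That variance is the squared $L^2(\mu)$ distance from $\mathbf m\,e^{i\xi\cdot x}$ to the span of the $e^{i\xi\cdot x_j}$. Multiplying by $e^{-i\xi\cdot x}$ shows that it is at least $D^2$. Thus

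$$\mathbb E|Af(x)-\psi(x)U(x)|^2\ge|\psi(x)|^2D^2.$$

Integrate over $x$ and the seed. Then apply the worst-case guarantee of $A$ to each realization of $f$, and let $\delta\to0$. Under the support assumption, $f\in\mathcal B_d$ for small $\delta$. □

Let $\gamma_s$ be the centered Gaussian measure on $\mathbb R^d$ with covariance $(s/d)I$, and write $M_F(s)=\int F\,d\gamma_s$. For $F\in\mathcal E_N$,

$$M_F(s)=\sum_jc_je^{-s|x_j|^2/(2d)}$$

is entire and bounded on the right half-plane. The next lemma bounds it there without reference to the coefficients or the dimension.

**Lemma 8.** *For $F\in\mathcal E_N$, $\rho,s>0$ and $|y|<\pi/2$,*

$$|M_F(\rho e^{iy})|\le\sqrt{\frac N{\cos y}}\ \|F\|_{L^2(\gamma_{\rho/\cos y})},\qquad |sM_F'(s)|^2\le\frac N2\operatorname{Var}_{\gamma_s}F.$$

*Proof.* Fix $s$ and put

$$\tilde x_j=\sqrt{s/d}\,x_j,\qquad a_j=c_je^{-|\tilde x_j|^2/2},\qquad T_n=\sum_ja_j\tilde x_j^{\otimes n}.$$

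With Hilbert–Schmidt norms on tensors,

$$\|F\|_{L^2(\gamma_s)}^2=\sum_{j,l}a_j\bar a_l\,e^{\tilde x_j\cdot\tilde x_l}=\sum_{n\ge0}\frac{\|T_n\|^2}{n!}.\tag{6}$$

As a $d^k\times d^k$ matrix, $T_{2k}$ has rank at most $N$ and trace $\sum_ja_j|\tilde x_j|^{2k}$. Hence $|\operatorname{tr}T_{2k}|\le\sqrt N\|T_{2k}\|$, and

$$M_F(s(1+z))=\sum_ja_je^{-z|\tilde x_j|^2/2}=\sum_{k\ge0}\frac{(-z/2)^k}{k!}\operatorname{tr}T_{2k}.\tag{7}$$

Use Cauchy–Schwarz, (6), and the identity $\sum_k\binom{2k}k4^{-k}|z|^{2k}=(1-|z|^2)^{-1/2}$. For $|z|<1$ they give

$$|M_F(s(1+z))|\le\sqrt N\,(1-|z|^2)^{-1/4}\|F\|_{L^2(\gamma_s)}.$$

Take $s=\rho/\cos y$ and $1+z=e^{iy}\cos y$. Then $|z|=|\sin y|$, which proves the first claim. For the second, (7) gives $sM_F'(s)=-\tfrac12\operatorname{tr}T_2$, while (6) gives $\operatorname{Var}_{\gamma_s}F\ge\tfrac12\|T_2\|^2$. □

We now combine the two lemmas to bound the windowed transform

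$$V_h(v_0,\tau)=\int h(v_0+v)\,e^{-v^2/2}e^{-i\tau v}dv.$$

**Proposition 9.** *Fix a bounded continuous $m$, $r\ge0$ and $0<y<\pi/2$. There are $C,d_0$ such that, for all $d\ge d_0$, real $v_0,\tau$ and integers $L\ge0$,*

$$|V_h(v_0,\tau)|\le C(1+e^{v_0})^{r/2}e^{8\tau^2/d}\Big[\epsilon_L+e^{-y|\tau|}\Big(1+\sum_{0\le\ell<L}2^{\ell/2}\epsilon_\ell\Big)\Big],\tag{8}$$

*where $\epsilon_\ell=e^r_{2^\ell}(m,d)$.*

*Proof.* **Step 1: undoing the radial fluctuation.** Under $\gamma_s$, the variable $|\xi|^2$ has the law of $sQ$, where $Q=\chi^2_d/d$. Thus $M_{\mathbf m}(e^v)=\mathbb E\,h(v+\log Q)$. Define

$$q(\sigma)=\mathbb E\,Q^{i\sigma}=\Big(\frac2d\Big)^{i\sigma}\frac{\Gamma(d/2+i\sigma)}{\Gamma(d/2)},\qquad \varphi(v)=\frac1{\sqrt{2\pi}}\int\frac{e^{-(\sigma-\tau)^2/2}e^{-i\sigma v}}{q(\sigma)}d\sigma.$$

The function $1/q$ is entire. For $x\ge1$ and real $\sigma$, the product formula for $\Gamma$ gives

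$$\frac{|\Gamma(x+i\sigma)|}{\Gamma(x)}=\prod_{n\ge0}\Big(1+\frac{\sigma^2}{(x+n)^2}\Big)^{-1/2}\ge e^{-\sigma^2/x}.$$

Set $b=r+2$. Choose $d_0\ge32$ so that $d/2-b\ge d/4$ and $\mathbb E\,Q^{-\eta}\ge1/2$ whenever $d\ge d_0$ and $|\eta|\le b$. For such $d$ and $\eta$,

$$|q(\sigma+i\eta)|^{-1}\le2e^{4\sigma^2/d}\le2e^{8\tau^2/d}e^{(\sigma-\tau)^2/4}.$$

Consequently $\varphi$ is entire. Moving its defining integral to $\operatorname{Im}\sigma=-b\operatorname{sgn}v$ shows that

$$|\varphi(v+iy')|\le C\exp\big(8\tau^2/d+\tau y'-b|v|\big)\qquad(v\in\mathbb R,\ |y'|\le\pi/2).\tag{9}$$

By construction, $\mathbb E\,\varphi(v-\log Q)=e^{-v^2/2}e^{-i\tau v}$. The linear functional

$$\Lambda(\Phi)=\int M_\Phi(e^{v_0+v})\,\varphi(v)\,dv$$

therefore satisfies $\Lambda(\mathbf m)=V_h(v_0,\tau)$.

**Step 2: two bounds on $\Lambda$.** Consider the probability measure

$$\mu=\frac b2\int\gamma_{\exp(v_0+v)}\,e^{-b|v|}dv.$$

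It has a finite second moment, and $\int(1+|\xi|^2)^rd\mu\le C(1+e^{v_0})^r$. By (9) with $y'=0$ and Cauchy–Schwarz,

$$|\Lambda(\Phi)|\le Ce^{8\tau^2/d}\|\Phi\|_{L^2(\mu)}\qquad(\Phi\in L^2(\mu)).\tag{10}$$

For $F\in\mathcal E_n$, the function $M_F(e^{v_0+v})$ is bounded and holomorphic on $|\operatorname{Im}v|<\pi/2$. We may therefore move the integral defining $\Lambda(F)$ to $\operatorname{Im}v=-y\operatorname{sgn}\tau$. Apply (9) and Lemma 8 on that line. The rescaling by $1/\cos y$ translates $v$ by a constant, which changes $e^{-b|v|}$ by a bounded factor. Hence

$$|\Lambda(F)|\le Ce^{8\tau^2/d}\,e^{-y|\tau|}\sqrt n\,\|F\|_{L^2(\mu)}\qquad(F\in\mathcal E_n).\tag{11}$$

**Step 3: telescoping.** Fix $\delta>0$. Lemma 7 provides $F_\ell\in\mathcal E_{2^\ell}$ with

$$\|\mathbf m-F_\ell\|_{L^2(\mu)}\le C(1+e^{v_0})^{r/2}(\epsilon_\ell+\delta).$$

Write

$$\mathbf m=(\mathbf m-F_L)+F_0+\sum_{\ell<L}(F_{\ell+1}-F_\ell).$$

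Apply (10) to the first term and (11) to the others. Here $F_{\ell+1}-F_\ell\in\mathcal E_{3\cdot2^\ell}$ and $\epsilon_{\ell+1}\le\epsilon_\ell\le\|m\|_\infty$. Letting $\delta\to0$ gives (8). □

### A.3 The main theorems

**Proof of Theorem 3.** We may assume $K\ge1$. We may also assume $a<1/2$, since the case $a=1/2$ follows by applying the result to all smaller $a$.

In (8), choose $L$ with $e^{2y|\tau|}\le2^L<2e^{2y|\tau|}$. The bracket is then at most

$$CK(d)\big(2^{-aL}+e^{-y|\tau|}2^{(1/2-a)L}\big)\le CK(d)\,e^{-2ay|\tau|}.$$

The left side of (8) does not depend on $d$. We are free to take $d=d_0+\lceil B|\tau|\rceil$ for a constant $B$. Then $K(d)=e^{o(|\tau|)}$ and $8\tau^2/d\le8|\tau|/B$. Given $0<\theta'<\pi a$, take $y$ close to $\pi/2$ and $B$ large. We obtain

$$|V_h(v_0,\tau)|\le C(1+e^{v_0})^{r/2}e^{-\theta'|\tau|}\qquad(v_0,\tau\in\mathbb R).$$

The inversion formula

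$$h(v_0+v)=\frac{e^{v^2/2}}{2\pi}\int V_h(v_0,\tau)e^{i\tau v}d\tau$$

now extends $h$ holomorphically to $|\operatorname{Im}v|<\theta'$. The extensions for different $v_0$ agree by the identity theorem. Evaluating at $v=iy'$ with $|y'|\le\theta<\theta'$ gives the stated growth bound. □

**Proof of Theorem 2.** The upper limit is at most $-\theta(m)/\pi$. This follows from (2), or from $e_N(m)\le\|m\|_\infty$ when $\theta(m)=0$.

Suppose $\theta(m)<\pi/2$ and the inequality is strict. Then $e_N(m)\le KN^{-a}$ for some $a\in(\theta(m)/\pi,1/2)$. Theorem 3 with $r=0$ gives $\theta(m)\ge\pi a$, a contradiction.

For $\theta(m)=\pi/2$ it suffices to prove $e_N(m)\ge cN^{-1/2}$. Choose $0<s_1<s_2$ with $m(s_1)\ne m(s_2)$. Let $P$ be the equal mixture of $\delta_{s_1}$, $\delta_{s_2}$ and the uniform distribution on $[s_1,s_2]$. Apply Lemma 7 to $\mu=\int\gamma_s\,dP(s)$. Since $Q\to1$ in probability as $d\to\infty$, we find $F\in\mathcal E_N$ with

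$$\int\Big(|M_F(s)-m(s)|^2+\operatorname{Var}_{\gamma_s}F\Big)dP(s)\le\big(e_N(m)+o(1)\big)^2.$$

The first term controls $M_F-m$ at $s_1$ and $s_2$. By Lemma 8, the second controls $\int_{s_1}^{s_2}|M_F'|\,ds$. Letting $d\to\infty$ gives $|m(s_1)-m(s_2)|\le C\sqrt N\,e_N(m)$. □

## B Proofs for the Model Equations

### B.1 Proof of Theorem 5

Put $\theta=\pi a_*$. We check that each symbol has regular ends and satisfies the first property below, and also the second when $\theta<\pi/2$.

- **(i)** There is $c>0$ such that, for every $\theta'<\theta$, the function $h_0$ is holomorphic on $|\operatorname{Im}v|\le\theta'$ and $|h_0(v)|\le C_{\theta'}e^{-c|\operatorname{Re}v|}$ there.
- **(ii)** $|\hat h_0(\tau)|=e^{-(\theta+o(1))\tau}$ as $\tau\to+\infty$.

*Convolution.* The function $h_0$ is meromorphic on $|\operatorname{Im}v|<\pi/2$. On each closed substrip it is $O(e^{-\alpha|\operatorname{Re}v|/2})$ outside a compact set. Its poles solve $e^{\alpha v/2}=\log\kappa+(2j+1)\pi i$ with $j\in\mathbb Z$. This gives (i). If $\theta<\pi/2$, there is exactly one pole nearest to the axis from below. It is simple and has imaginary part $-\theta$. Moving the contour past it gives (ii).

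*Memory.* We use two standard facts for $1<\beta<2$ (Gorenflo et al., 2014). First, the entire function $E_\beta(-\lambda)$ is $O(1/|\lambda|)$ at infinity on $\Sigma_{\theta'}$ for every $\theta'<\pi(1-\beta/2)$. This gives (i). Second,

$$\int_0^\infty E_\beta(-\lambda)\lambda^{z-1}d\lambda=\frac{\Gamma(z)\Gamma(1-z)}{\Gamma(1-\beta z)}\qquad(0<\operatorname{Re}z<1).$$

Subtracting $\Gamma(z)$ and continuing to $z=-i\tau$ gives $\hat h_0(\tau)$. Stirling's formula then yields (ii).

*Higher-order diffusion.* Property (i) holds because $e^{-\lambda^p}$ decays on every sector of half-angle below $\pi/(2p)$. Also $\hat h_0(\tau)=p^{-1}\Gamma(-i\tau/p)-\Gamma(-i\tau)$, which gives (ii).

By (i), $\theta(m)\ge\theta$. All the upper bounds now follow from (2) and $e_N^r\le e_N^0$. If $a_*=1/2$, the lower bound is the inequality $e_N(m)\ge cN^{-1/2}$ proved above.

Assume $a_*<1/2$. By Fubini's theorem, and by a contour shift using (i),

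$$\int V_{h_0}(v_0,\tau)e^{-i\tau v_0}dv_0=\sqrt{2\pi}\,\hat h_0(\tau),\qquad|V_{h_0}(v_0,\tau)|\le C_{\theta'}e^{-\theta'\tau-c|v_0|}.$$

Fix $\eta>0$ and choose $\theta'>\theta-c\eta$. By (ii), the region $|v_0|>\eta\tau$ contributes negligibly to the integral. Since $\eta$ is arbitrary, there are points $v_0(\tau)=o(\tau)$ with

$$|V_{h_0}(v_0(\tau),\tau)|\ge e^{-(\theta+o(1))\tau}.$$

The same bound holds for $V_h$, because $V_{h-h_0}=O(e^{-\pi\tau/2})$ uniformly in $v_0$.

Fix $\delta>0$ and $0<a<a_*$. Apply (8) with

$$\tau=(1+\delta)\frac{\log N}\pi,\qquad v_0=v_0(\tau),\qquad d=d_N,\qquad N\le2^L<2N.$$

The factor before the bracket is $N^{o(1)}$. Bounding the sum in the bracket by (2), we obtain

$$N^{-(1+\delta)a_*-o(1)}\le e_N^r(m,d_N)+N^{1/2-a-(1+\delta)y/\pi}.$$

As $a\uparrow a_*$ and $y\uparrow\pi/2$, the last exponent tends to $-a_*-\delta/2$. This is smaller than $-(1+\delta)a_*$, so the last term is negligible for suitable fixed $a$ and $y$. Letting $\delta\to0$ completes the proof. □

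### B.2 Proof of Theorem 6

**Upper bounds.** On $\mathcal B_d$ only the range $0\le\lambda\le d$ matters. Put $z=1-e^{-\lambda/d}\in[0,0.64]$. The symbol becomes

$$\Psi(z)=\cos\big(t\sqrt{-d\log(1-z)}\big).$$

This function is holomorphic on the unit disk, since $\cos\sqrt{\cdot}$ is entire. On $|z|=0.9$ it is bounded by $e^{2t\sqrt d}$. By Cauchy's estimates, its Taylor polynomial of degree $n=O(t\sqrt d+\log(1/\varepsilon))$ has error at most $\varepsilon/2$ on $[0,0.64]$.

Expanding the powers of $z$ turns this polynomial into $\sum_{j=0}^nc_je^{-j\lambda/d}$, with $\sum_j|c_j|\le e^{2t\sqrt d}3^{n+1}$. This proves the claim about exact integrals. The estimator of Section 4.1 with $\nu=\sum_jc_j\delta_{j/d}$ proves the upper bound on samples.

**Lower bound.** Let $k=\lfloor t\sqrt d/4\rfloor$. Choosing $C$ large makes $k$ as large as needed, and all asymptotics below are as $k\to\infty$. Take $k$ disjoint blocks of $n=\lfloor d/k\rfloor\ge d/(2k)$ coordinates. Define $\rho$ by $t\rho\sqrt n=\pi\sqrt{k/2}$, so that $\rho\le\pi/4$.

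For $a\in\{0,1\}^k$, let $\xi_a$ equal $\rho a_l$ on block $l$ and zero outside the blocks. Let $\mu$ be the law of $\xi_a-\xi_b$ for independent uniform $a,b$. It is supported in $(-1,1)^d$. Writing $|a|$ for Hamming weight, we have

$$\mathbf m(\xi_a-\xi_b)=g(a\oplus b),\qquad g(a)=\cos\big(\pi\sqrt{k|a|/2}\big).$$

For $F\in\mathcal E_N$, the matrix $\big(F(\xi_a-\xi_b)\big)_{a,b}$ has rank at most $N$. We show that $\big(g(a\oplus b)\big)_{a,b}$ is far from all such matrices.

Put $Y=(2|a|-k)/\sqrt k$. Uniformly for bounded $Y$,

$$\pi\sqrt{k|a|/2}=\frac{\pi k}4+\frac{\pi|a|}2-\frac{\pi Y^2}{16}+o(1).$$

Fix a finite sum $P(Y)=\sum_lp_le^{i\eta_lY}$, with real $\eta_l$, within $1/20$ of $e^{-i\pi Y^2/16}$ in the standard Gaussian $L^2$ norm. Set

$$\tilde g(a)=\operatorname{Re}\big[e^{i\pi k/4}\,i^{|a|}P(Y)\big].$$

By the central limit theorem, $\|g-\tilde g\|\le1/20+o(1)$ in $L^2$ of the uniform measure on $\{0,1\}^k$.

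The Walsh coefficient of $e^{i\omega|a|}$ at a set $S$ has modulus

$$|\cos(\omega/2)|^{k-|S|}\,|\sin(\omega/2)|^{|S|}.$$

The function $\tilde g$ combines a fixed number of such exponentials, with bounded coefficients and $\omega=\pm\pi/2+O(k^{-1/2})$. All its Walsh coefficients are therefore at most $2^{-k/2+O(\sqrt k)}$ in modulus. The same formula, with $S=\emptyset$ and $\omega=\pi+o(1)$, gives $\mathbb E[(-1)^{|a|}P(Y)^2]\to0$. Consequently

$$\|\tilde g\|^2=\tfrac12\mathbb E|P(Y)|^2+o(1)\ge\tfrac12(0.95)^2-o(1).$$

The Walsh coefficients are the eigenvalues of the symmetric matrix $\big(2^{-k}\tilde g(a\oplus b)\big)_{a,b}$. By the Eckart–Young theorem, every $F\in\mathcal E_N$ satisfies

$$\|\mathbf m-F\|_{L^2(\mu)}\ge\Big(\|\tilde g\|^2-N2^{-k+O(\sqrt k)}\Big)_+^{1/2}-\frac1{20}-o(1).$$

If $N\le2^{t\sqrt d/5}\le2^{4(k+1)/5}$, the right side is at least $0.62-o(1)$, which exceeds $1/2$. Lemma 7 on $\mathcal B_d$ completes the proof. □
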